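# The minimax out-of-sample semivariance of large portfolios under skewness and heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing and shrinkage are used to limit the estimation error of minimum semivariance portfolios. We determine how much of this error any method can remove. Returns are independent over time and are driven by a fixed number of non-normal factors and by normal noise with a common random volatility. Subject to fourth-moment conditions, this covers the skew-normal, skew-$t$ and generalized hyperbolic models. Loadings and covariances are unknown, short sales are allowed, and the ratio of assets to observations tends to $c\in(0,1)$. For all but countably many $c$, the minimax out-of-sample semivariance is the minimum of a smoothed population semivariance. The amount of smoothing solves a finite-dimensional variational problem. The lower bound holds for every portfolio rule. It is attained in probability by one rule, not computationally efficient, that knows neither the number of factors, nor their law, nor the volatilities. The same smoothing gives the minimax value of the variance and of other risk measures. A fast algorithm attains the bound when the volatility is constant, the factor law is known and strongly log-concave, and a fixed-point equation has a unique solution.

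**Keywords** Semivariance · Parameter uncertainty · Minimax portfolio selection · Skewness

**JEL Classification** G11 · C13 · D81

# 1 Introduction

Markowitz (1959) proposed the semivariance as a risk measure that does not penalize gains. It is hard to estimate, because only the periods below the benchmark enter, and the portfolio itself decides which periods these are. Ferrari et al. (2024) replace the indicator of these periods by a smooth weight. This gives a family of rules between minimum semivariance and global minimum variance (GMV). In their data, the sample GMV portfolio often has less out-of-sample downside risk than the portfolio built to minimize it, and shrinkage largely reverses this ranking. They leave open the choice of the smoothing function, of the smoothing constant and of the shrinkage, as well as the effect of heavy tails.

One question lies behind these choices. With $N$ assets and $T$ observations, how small can the out-of-sample semivariance be made?

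Existing theory evaluates a given rule or optimizes within a family of rules. For the variance, see El Karoui (2010), Frahm and Memmel (2010) and Ledoit and Wolf (2017). Varga-Haszonits and Kondor (2008) study the instability of downside risk minimization. Yaakoubi et al. (2026) and Zhang et al. (2026) describe convex empirical risk minimizers for concentrated non-normal data, whose predictions equal a population term plus normal noise. Bean et al. (2013) find the best convex loss in linear regression. Barbier et al. (2019) find the limit over all estimators in generalized linear models, with a known prior and a design of independent entries.

This paper answers the question over all rules, when $N/T\to c\in(0,1)$ and returns follow a factor model with skewness and random volatility. Estimation forces noise into every portfolio, and averaging over this noise smooths the semivariance. The least possible noise is described by a single matrix $S(c)$, which does not depend on the investor's risk measure. For all but countably many $c$, the resulting bound can be attained without knowing the law of the factors or of the volatility.

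The proof reduces portfolio selection to recovering the path of the factors from linear constraints. It borrows three ideas.

- The passage to constraints follows the duality between robust regression and compressed sensing (Donoho & Montanari, 2016). It also uses the links between non-Gaussian components, planted vectors and negative spikes (Blanchard et al., 2006; Bandeira et al., 2020; Mao & Wein, 2021).
- The information in the constraints is computed by the methods of Barbier and Macris (2019) and Mourrat (2020).
- The least favorable market uses triangular transformations, in the spirit of Giri et al. (1963).

Section 2 introduces the model and the matrix $S(c)$. Section 3 states the main theorem and the algorithm. Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

# 2 Methodology

## 2.1 Background and setup

Let $X_1,\dots,X_T$ be independent copies of the return vector

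$$X=\sigma B\begin{pmatrix}U\\ G\end{pmatrix}\in\mathbb R^N,\qquad Be_1=\mathbf 1. \tag{1}$$

The pair $(U,\sigma)\in\mathbb R^k\times(0,\infty)$ has law $P$, and $G\sim\mathcal N(0,I_{N-k})$ is independent of it. The matrix $B$ is invertible, and $e_1$ is the first unit vector. Only the returns are observed. Throughout, $k$ and $P$ are fixed, $B$ is otherwise arbitrary, and $N/T\to c\in(0,1)$. The letter $Z$ denotes an independent standard normal variable or vector.

**Assumption 1** $E[UU^\top]=I$ and $E[(1+\sigma^4)(1+|U|^4)]<\infty$. Moreover, $U=U^0+\tau Z$ for some $\tau>0$, with $Z$ independent of $(U^0,\sigma)$.

Every factor model $X=\Gamma F+\sigma\Sigma^{1/2}Z$ with $\Sigma\succ0$ and $E|F/\sigma|^2<\infty$ has the form (1). To see this, whiten by $\Sigma$ and collect in $U$ the coordinates of $X/\sigma$ along $\Sigma^{-1/2}\mathbf 1$ and $\Sigma^{-1/2}\Gamma$. A linear change of $U$ and a rescaling of $\sigma$ give the normalizations, and the normal component of $U$ is automatic.

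The factors may depend on each other and on $\sigma$, and a constant factor carries the mean. Examples are the skew-normal law (Azzalini & Dalla Valle, 1996), the skew-$t$ law and the generalized hyperbolic law. Simaan (1993) studies markets of this kind with known parameters.

For a portfolio $w$, write $B^\top w=(a,v)$ with $a\in\mathbb R^k$, and put $\theta=|v|$. We call $(a,\theta)$ the exposures of $w$. The budget constraint $\mathbf 1^\top w=1$ reads $a_1=1$. The out-of-sample return $w^\top X$ has the law of

$$Y_{a,\theta}=\sigma(a^\top U+\theta Z). \tag{2}$$

With the mean as benchmark and $y=\sigma a^\top U-E[\sigma a^\top U]$, its semivariance is

$$E\left[(y^2+\sigma^2\theta^2)\,\Phi\!\left(-\frac{y}{\sigma\theta}\right)-\sigma\theta\,y\,\varphi\!\left(\frac{y}{\sigma\theta}\right)\right], \tag{3}$$

where $\Phi$ and $\varphi$ are the standard normal distribution function and density. This is a smoothed semivariance of $y$. Its Hessian in $a$ is twice the population version of the smoothed semicovariance matrix of Ferrari et al. (2024), with normal weights and smoothing constant $\sigma\theta$.

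Let $\mathcal R$ be a law-invariant risk measure that is Lipschitz on $L^2$, and put $\varrho(a,\theta)=\mathcal R(Y_{a,\theta})$. We call $\mathcal R$ *regular* if $\varrho$ is nondecreasing in $\theta$ and, for some $K>0$,

$$\varrho(a,\theta)\ge (|a|+\theta)/K-K\qquad\text{whenever } a_1=1.$$

The downside deviation, which is the square root of (3), is always regular. This follows from Jensen's inequality, homogeneity and the fact that no $Y_{a,\theta}$ with $(a,\theta)\neq0$ is constant. The standard deviation is regular for the same reasons. Expected shortfall and mean–semideviation criteria are regular whenever they satisfy the growth condition.

## 2.2 The smoothing matrix

For a $k\times k$ matrix $S\succeq0$, suppose that $U$ is observed through $\sigma$ and $S^{1/2}U+Z$. Define the mutual information and the error matrix

$$\mathcal I(S)=I(U;S^{1/2}U+Z\mid\sigma),\qquad \mathcal E(S)=E\,\mathrm{cov}(U\mid\sigma,\,S^{1/2}U+Z).$$

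Let $D=I-e_1e_1^\top$, and consider the problem

$$\min_{S\,\succeq\,(1-c)e_1e_1^\top}\ \left\{\mathcal I(S)-\frac{1-c}{2}\log\det\left(D+\frac{S}{1-c}\right)\right\}. \tag{4}$$

Let $p(u\mid\sigma)$ be the conditional density of $U$, and let $J=E[\nabla_u\log p\,\nabla_u\log p^\top]$.

**Proposition 2.1** *Under Assumption 1, problem (4) has a largest minimizer $S(c)$ in the order $\succeq$. It satisfies*

$$S=(1-c)\left(\mathcal E(S)^{-1}-D\right) \tag{5}$$

*and*

$$\frac{1-c}{c}\,e_1e_1^\top\preceq S(c)\preceq\frac{1-c}{c}\,(J-D). \tag{6}$$

*The map $c\mapsto S(c)$ is nonincreasing and left-continuous. In particular, it has at most countably many discontinuities.*

For $k=1$ and $\sigma=1$, problem (4) is the noiseless form of the compressed sensing formula of Reeves and Pfister (2019) and Barbier et al. (2019). Equation (5) is then the equation of Bean et al. (2013).

# 3 Optimal portfolio selection

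A *rule* is a sequence of possibly randomized functions $\hat w$ of $X_1,\dots,X_T$ with $\mathbf 1^\top\hat w=1$. Let $(\hat a,\hat\theta)$ be its exposures, so that $\varrho(\hat a,\hat\theta)$ is its out-of-sample risk. With $S=S(c)$, define

$$\mathcal A(c)=\{(a,\theta):a_1=1,\ aa^\top\preceq\theta^2S\}.$$

For a regular risk measure, define

$$\varrho^*(c)=\min_{\mathcal A(c)}\varrho=\min_{x:\,(Sx)_1=1}\varrho\left(Sx,\sqrt{x^\top Sx}\right). \tag{7}$$

**Theorem 3.1** *Let Assumption 1 hold, and let $\mathcal R$ be regular.*

*(a) For every rule, even one that uses $P$, and every compact set $\mathcal K$ of exposures disjoint from $\mathcal A(c)$,*

$$\inf_B\ \Pr\nolimits_B\{(\hat a,\hat\theta)\in\mathcal K\}\to0 .$$

*In particular, $\inf_B\Pr_B\{\varrho(\hat a,\hat\theta)\le\varrho^*(c)-\eta\}\to0$ for every $\eta>0$.*

*(b) There is a rule that depends only on $\mathcal R$ and has the following property. If $S(\cdot)$ is continuous at $c$, then $\varrho(\hat a,\hat\theta)\to\varrho^*(c)$ in probability, uniformly in $B$.*

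In this sense, the minimax semivariance is the minimum of (3) over $a_1=1$ with $a$ in the range of $S(c)$ and

$$\theta^2=a^\top S(c)^{+}a,$$

where $^+$ denotes the pseudoinverse. No smoothing function, shrinkage method or tuning procedure can guarantee less. By (7), all investors with regular risk measures combine the same $k$ funds, with joint return $\sigma(SU+S^{1/2}Z)$.

The following construction underlies the proof. Call $(w^\top X_t/\sigma_t)_{t\le T}$ the *path* of $w$. The paths of zero-cost portfolios form a subspace $L\subset\mathbb R^T$ of codimension $m=T-N+1$. Let the rows of $O$ be a uniformly random orthonormal basis of $L^\perp$. Let $T\Omega$ be an independent standard $m\times m$ Wishart matrix with $T-k+1$ degrees of freedom. Set $A=\Omega^{1/2}O$, and let $b$ be the image under $A$ of the path of any unit-cost portfolio. The matrix $\mathbf U$ with rows $U_t^\top$ then satisfies

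$$A\mathbf U=be_1^\top . \tag{8}$$

In the least favorable market, the returns reveal essentially nothing more about $\mathbf U$ than (8) and the volatilities.

Conversely, an estimate $\mathbf F\in\mathbb R^{T\times k}$ of $\mathbf U$ yields $k$ *fitted funds*

$$w^{(j)}=\arg\min\Big\{\sum_{t}(w^\top X_t/\sigma_t-\mathbf F_{tj})^2:\ \mathbf 1^\top w=1_{\{j=1\}}\Big\},\qquad j\le k. \tag{9}$$

The rule in part (b) estimates the volatilities and generates a long list of approximate solutions of (8). It then selects a combination of fitted funds on held-out periods.

## 3.1 Iterative algorithm

When $P$ is known and $\sigma=1$, a message passing iteration can replace the list. Put

$$f_S(z)=\frac{E[U\exp(U^\top z-U^\top SU/2)]}{E[\exp(U^\top z-U^\top SU/2)]}.$$

**Algorithm 1: Fitted funds**

0. *Initialization.* Set $i=0$, $S_0=0$, $\mathbf z^0=0$ and $\mathbf s^{-1}=0$.
1. *Smoothing.* Set $\mathcal E_i=\mathcal E(S_i)$, and apply $f_{S_i}$ to each row of $\mathbf z^i$ to obtain $\mathbf F^i$.
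2. *Update.* Set $S_{i+1}=(1-c)(\mathcal E_i^{-1}-D)$ and
$$\mathbf s^i=\mathbf s^{i-1}+(be_1^\top-A\mathbf F^i)\mathcal E_i^{-1},\qquad \mathbf z^{i+1}=A^\top\mathbf s^i+(1-c)\mathbf F^i\mathcal E_i^{-1}.$$
3. Increase $i$ and repeat Steps 1 and 2. Return the funds (9) for the last $\mathbf F^i$.

**Proposition 3.2** *Let Assumption 1 hold with $\sigma=1$, and let $U$ have a strongly log-concave density. Suppose that (5) has a unique solution and that $\mathcal R$ is regular. Then for every $\eta>0$, after a number of iterations that does not depend on $T$, a fixed unit-cost combination of the returned funds has risk at most $\varrho^*(c)+\eta$ with probability tending to one.*

Skew-normal densities are strongly log-concave. Uniqueness is a $k$-dimensional condition, and under the other hypotheses it always holds for $k=1$.

# 4 Examples

**Corollary 4.1** *Let Assumption 1 hold, and let $S(\cdot)$ be continuous at $c$.*

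*(i) In a centered scale mixture of normals, the minimax semivariance is $1/(1-c)$ times the population minimum, whatever the law of $\sigma$.*

*(ii) Let $\sigma=1$ and $EU=0$, and suppose that the population GMV return $U_1$ is not normal. Then the limiting out-of-sample variance of the sample GMV portfolio strictly exceeds the minimax variance. If $k=1$, the same holds for the semivariance.*

Replacing $U$ by $-U$ leaves $\mathcal I$, and hence $\mathcal A(c)$, unchanged. Ferrari et al. (2024) note that the sign of the skewness affects the estimation error of the sample semivariance portfolio. In large markets, it has no effect on the unavoidable error.

For a centered skew-normal market, the result reduces to a scalar equation. Here $\sigma=1$ and $U=uF+u'Z$, where $F$ is a standardized univariate skew-normal variable and $u,u'\in\mathbb R^2$ are orthonormal. Let $\rho=u_1\in(-1,1)$ be the correlation between $F$ and $U_1$. Let $\mathrm{mmse}(s)$ be the error of estimating $F$ from $\sqrt sF+Z$. Integrating out the normal coordinate gives $\mathcal E(S)^{-1}=I+S+\kappa uu^\top$, where

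$$\kappa=\frac1{\mathrm{mmse}(s)}-1-s,\qquad 1+s=\frac1{u^\top(I+S)^{-1}u}.$$

Thus (5) becomes $S=\frac{1-c}{c}(e_1e_1^\top+\kappa uu^\top)$, with

$$s=\frac{\rho^2(1-c)}{1-\rho^2(1-c)}+\frac{1-c}{c}\,\kappa .$$

Problem (4) selects the root. The efficient out-of-sample returns are

$$x_1U_1+x_2F+\sqrt{\frac{c}{1-c}\Big(x_1^2+\frac{x_2^2}{\kappa}\Big)}\;Z,\qquad x_1+\rho x_2=1,$$

with $x_2=0$ if $\kappa=0$. The sample GMV portfolio corresponds to $x_2=0$. The term $x_2^2/\kappa$ is the statistical cost of tilting toward the skewed factor.

# 5 Conclusions

In factor markets with skewness and random volatility, parameter uncertainty smooths the semivariance by an amount that no rule can reduce in the worst case. For all but countably many $c$, this amount can be attained without knowing the return distribution.

The result assumes independent periods, a fixed number of factors and unrestricted short sales. It is a worst case over $B$, so prior knowledge of the covariance structure can still help. We do not know whether a fast rule attains the bound when (5) has several solutions.

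# Appendix A: Proofs

Put $\alpha=1-c$, $r=k-1$ and $n=N-1$. Write $\mathbf U=(\mathbf y,\mathbf V)$, where $\mathbf y$ is the first column, and let $\mathbf G$ have rows $G_t^\top$. Let $\Pi$ project on the columns of $\mathbf V$. In conditioning, $\sigma$ denotes the whole volatility path. The norm $\|\cdot\|$ is the Frobenius norm, $K$ denotes constants free of $T$, and "w.h.p." means with probability tending to one.

The space $L$ is spanned by $\mathbf V$ and $\mathbf G$. Given $(\mathbf U,\sigma)$, it is uniform among the $n$-dimensional subspaces containing the columns of $\mathbf V$. Hence we may write

$$A=g(I-\Pi),\qquad b=A\mathbf y, \tag{A1}$$

where $g$ has independent $\mathcal N(0,1/T)$ entries. The singular values of $A$ lie in $[1/K,K]$ w.h.p.

We use the following facts (Reeves et al., 2018). Let a vector $\xi$ with finite fourth moments be observed through $S^{1/2}\xi+Z$ and other data, and let $C$ be its posterior covariance. The conditional mutual information is concave in $S\succeq0$, with gradient $EC/2$. The derivative of $EC$ in the direction $\Delta$ is $-E[C\Delta C]$. Independent observations of this kind add their matrices $S$.

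## Noisy constraints

Fix $\epsilon\in(0,1/2)$, $\beta=1-\epsilon$ and $\gamma\succeq0$. With $g'$ an independent copy of $g$ and $\mathbf Z$ standard normal, let

$$A_\epsilon=\sqrt\beta A+\sqrt\epsilon\,g',\qquad \mathbf W=\mathbf U\gamma^{1/2}+\mathbf Z .$$

Let $\mathcal G=\{u:\|u^\top u/T-I\|\le T^{-1/4}\}$. For almost every volatility path, $\mathbf U\in\mathcal G$ w.h.p. Conditioning on this event changes minimum squared errors, and hence the information in $\mathbf W$, by $o(T)$. Let $\mu$ be the posterior law of $\mathbf U$ given this event and $(\sigma,A_\epsilon,b,\mathbf W)$. Define

$$\mathcal V_\epsilon(\gamma)=\min_{I\preceq R\preceq I/\epsilon}\Big\{\mathcal I\big(\gamma+\alpha\beta(R-D)\big)-\frac\alpha2\log\det R+\frac{\alpha\epsilon}2\operatorname{tr}R\Big\}.$$

**Lemma A.1** *The function $\mathcal V_\epsilon$ is concave. For almost every volatility path:*

*(i) $I(\mathbf U;\mathbf W\mid A_\epsilon,b)/T\to\mathcal V_\epsilon(\gamma)-\mathcal V_\epsilon(0)$.*

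*(ii) If $\mathcal V_\epsilon$ is differentiable at $\gamma\succ0$, then independent draws $u,u'$ from $\mu$ satisfy $u^\top u'/T\to I-2\nabla\mathcal V_\epsilon(\gamma)$ in probability.*

*Proof.* Fix the volatility path, condition on $\mathbf U\in\mathcal G$, and let the number of rows $m\sim\alpha T$ vary. Under the reference law, let $\sqrt TA_\epsilon$, $b$ and $\mathbf W$ have independent standard normal entries.

Write $\varphi_\Gamma$ for the $\mathcal N(0,\Gamma)$ density. Given $\mathbf U=u$, with $\Gamma=u^\top u/T$, the likelihood ratio of $(A_\epsilon,b)$ is

$$\Lambda(u)=\prod_{i\le m}\ell(z_i,b_i),\qquad \ell(z,b)=\frac{\varphi_{\epsilon\Gamma}(z-\sqrt\beta\,be_1)\,\varphi_{1/(\Gamma^{-1})_{11}}(b)}{\varphi_\Gamma(z)\,\varphi(b)},$$

where $z_i$ is row $i$ of $A_\epsilon u$. On $\mathcal G$, $\log\ell$ is a bounded constant plus a quadratic form with bounded coefficients. Put $|(A,b)|_*=\|A\|_{op}+|b|/\sqrt T$. For two values $d,d'$ of $(A_\epsilon,b)$, it follows that

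$$\sup_{u\in\mathcal G}|\log\Lambda_d(u)-\log\Lambda_{d'}(u)|\le KT\,(|d|_*+|d'|_*)\,|d-d'|_* . \tag{A2}$$

Let $\mathcal Z$ be the marginal likelihood ratio of $(A_\epsilon,b,\mathbf W)$, and put $F_T(\alpha,\gamma)=E\log\mathcal Z/T$. Let $\hat u$ be the mean of $\mu$, and put $\hat M=\hat u^\top\hat u/T$. Then $F_T$ is convex in $\gamma$, with gradient $E\hat M/2$. One more row raises $E\log\mathcal Z$ by an amount in $[0,K]$. Along a subsequence, $F_T$ therefore converges locally uniformly to a Lipschitz function $F$, and

$$F(0,\gamma)=\psi(\gamma):=\operatorname{tr}\gamma/2-\mathcal I(\gamma).$$

*Step 1: $\log\mathcal Z/T$ concentrates.* Given $\mathbf U$, the Gaussian Poincaré inequality, (A1) and (A2) show that $\log\mathcal Z$ has variance $O(T)$. By (A1) and (A2), its conditional mean is $K\sqrt T$-Lipschitz in $\mathbf U\in\mathcal G$.

By McDiarmid's inequality, two sets with probabilities bounded below contain points $u,u'$ that differ in $O(\sqrt T)$ rows. We may first intersect both sets with $\{\sum_t|u_t|^4\le KT\}$. Then $\|u-u'\|^2=O(T^{3/4})$ by Cauchy–Schwarz. Applying this to level sets shows that the conditional mean, which is $O(T)$, fluctuates by $o(T)$.

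*Step 2: overlaps concentrate.* Let $F(\alpha,\cdot)$ be differentiable at $\gamma\succ0$, and put $M=2\nabla_\gamma F$. For $\Delta\succ0$, observe in addition $s\mathbf U\Delta^{1/2}$ plus a standard Brownian motion, for $s\in[0,\delta]$. This raises $\gamma$ to $\gamma+s\Delta$. The posterior mean $\hat u_s$ is a martingale. By convexity and differentiability,

$$E\|\hat u_s-\hat u_0\|^2/T=\operatorname{tr}E(\hat M_s-\hat M_0)\le\omega(\delta)+o(1), \tag{A3}$$

where $\omega(\delta)\to0$ as $\delta\to0$. Itô's formula gives

$$\log\mathcal Z_\delta-\log\mathcal Z_0=\frac T2\int_0^\delta\operatorname{tr}(\Delta\hat M_s)\,ds+O_p(\sqrt T).$$

Divide by $\delta T$, use Step 1 and (A3), and let $\delta\to0$. This shows that $\hat M_0\to M$ in probability.

Now take $\Delta=I$, and let $C_s$ be the posterior covariance of the $kT$ entries of $\mathbf U$. Since $\int_0^\delta E\|C_s\|^2ds\le E\operatorname{tr}C_0\le KT$, some $s\le\delta$ has $E\|C_s\|^2\le KT/\delta$. The matrix $C_0$ is the conditional mean of $C_s$ plus the conditional covariance of $\hat u_s$. By (A3), $E\|C_0\|=o(T)$. Hence $u^\top u'/T-\hat M_0\to0$, and $u^\top u'/T\to M$ in probability.

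*Step 3: the effect of one row.* A new row $(\zeta^\top,b_0)$ raises $E\log\mathcal Z$ by $E[\bar\ell\log\bar\ell]$. Here $\bar\ell=\int\ell(u^\top\zeta,b_0)\,d\mu(u)$, and the new row has the reference law.

The covariance of $(z,b_0)$ relative to its reference covariance has eigenvalues tending to $1\pm\sqrt\beta$ or $\epsilon$. These are below 2, so $E\ell^2\le K$. Thus $\bar\ell$ is approximated in $L^2$, uniformly in $T$, by an average over finitely many draws $u^j$ from $\mu$. By Step 2, the vectors $u^{j\top}\zeta$ converge jointly in law to $M^{1/2}\xi+(I-M)^{1/2}\xi_j$, with $\xi,\xi_j$ independent standard normal.

It follows that $\bar\ell$ converges in law to the likelihood ratio of the model

$$b_0\sim\mathcal N(0,1),\qquad \xi\mid b_0\sim\mathcal N(\sqrt\beta\,b_0M^{1/2}e_1,\ I-\beta M).$$

By uniform integrability, the increment tends to the relative entropy of this model,

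$$H(M)=-\tfrac12\log\det(I-\beta M)-\tfrac\beta2\operatorname{tr}(DM).$$

Bounded convergence gives $\partial_\alpha F=H(2\nabla_\gamma F)$ almost everywhere. On $0\preceq M\preceq I$, the function $H$ is smooth and convex, and $\nabla H\succeq0$.

*Step 4: solving the equation.* Put $H^\circ(M)=H(M)-\langle M,\nabla H(M)\rangle$. We claim that

$$F(\alpha,\gamma)=\max_{0\preceq M\preceq I}\big\{\psi(\gamma+2\alpha\nabla H(M))+\alpha H^\circ(M)\big\}. \tag{A4}$$

Along $\gamma(t)=\gamma+2(\alpha-t)\nabla H(M)$, convexity of $H$ gives $\frac d{dt}F(t,\gamma(t))\ge H^\circ(M)$ for almost every $(t,\gamma)$. This proves "$\ge$".

For the converse, let $M^\delta(t,\cdot)$ be a mollification of $2\nabla_\gamma F(t,\cdot)$ by small positive definite shifts. Draw $\gamma(\alpha)$ uniformly from a small ball of positive definite matrices. Solve $\dot\gamma=-2\nabla H(M_t)$ backward in time, where $M_t=M^\delta(t,\gamma(t))$.

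The divergence of the backward flow is twice the trace of a product of two positive semidefinite Hessians, so it is nonnegative. The density of $\gamma(t)$ is therefore bounded uniformly in $\delta$. Consequently $E\int_0^\alpha\|M_t-2\nabla_\gamma F(t,\gamma(t))\|\,dt\to0$ as $\delta\to0$. By the chain rule,

$$EF(\alpha,\gamma(\alpha))=E\Big[\psi\Big(\gamma(\alpha)+2\int_0^\alpha\nabla H(M_t)\,dt\Big)+\int_0^\alpha H^\circ(M_t)\,dt\Big]+o_\delta(1).$$

Apply Jensen's inequality to the convex function $\psi$ and shrink the ball. This proves (A4), and so the whole sequence $F_T$ converges.

Substituting $R=(I-\beta M)^{-1}$ in (A4) gives

$$F=\operatorname{tr}\gamma/2+\alpha(1+\epsilon r)/2-\mathcal V_\epsilon(\gamma).$$

Concavity and (i) follow, and Step 2 gives (ii). ∎

## Proof of Proposition 2.1

Conditioning on $U^0$ shows that $\mathcal I(S)\ge\frac12\log\det(I+\tau^2S)$. As $\alpha<1$, the minimizers defining $\mathcal V_\epsilon$ are bounded, uniformly in $\epsilon$ and locally uniformly in $(\alpha,\gamma)$. Hence, as $\epsilon\to0$, $\mathcal V_\epsilon$ converges to the concave function

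$$\mathcal V(\gamma)=\min_{R\succeq I}\Big\{\mathcal I(\gamma+\alpha(R-D))-\frac\alpha2\log\det R\Big\}.$$

At $\gamma=0$ this is (4), with $S=\alpha(R-D)$.

At any minimizer, the matrix $\Delta=\mathcal E(\gamma+\alpha(R-D))-R^{-1}$ satisfies $\Delta\succeq0$ and $(R-I)\Delta=0$. For $x$ in the range of $\Delta$ we have $Rx=x$, and then $\mathcal E\preceq I$ gives $x^\top\Delta x\le0$. Thus $\Delta=0$, which proves (5).

Call $\gamma\succ0$ *generic* if $\mathcal V$ and all $\mathcal V_\epsilon$ with rational $\epsilon$ are differentiable there. At such points the minimizer satisfies

$$R_\gamma^{-1}=2\nabla\mathcal V(\gamma)=\lim_{\epsilon\to0}2\nabla\mathcal V_\epsilon(\gamma).$$

By Lemma A.1, this is a limit of posterior error matrices, so it is nonincreasing in $\gamma$ and in $\alpha$. It therefore has a limit $\mathcal E_*$ as $\gamma\to0$, and $\mathcal E_*^{-1}$ is a minimizer at $\gamma=0$.

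For any minimizer $R$ at $\gamma=0$, concavity of $\mathcal V$ and $\mathcal I$ gives

$$\operatorname{tr}(\gamma R_\gamma^{-1})\le2(\mathcal V(\gamma)-\mathcal V(0))\le\operatorname{tr}(\gamma R^{-1}).$$

Letting $\gamma\to0$ along any direction shows that $R\preceq\mathcal E_*^{-1}$. So $S(c)=\alpha(\mathcal E_*^{-1}-D)$ is the largest minimizer, and $\mathcal E(S(c))=\mathcal E_*$. The same inequalities give

$$\mathcal V(sI)-\mathcal V(0)=\tfrac s2\operatorname{tr}\mathcal E_*+o(s). \tag{A5}$$

Monotonicity in $c$ follows from that of $R_\gamma$. As $c'\uparrow c$, $S(c')$ decreases to a minimizer at $c$ that dominates $S(c)$, and hence equals it.

Finally, the van Trees inequality and the best linear estimator give $(S+J)^{-1}\preceq\mathcal E(S)\preceq(S+I)^{-1}$. With (5), this proves (6). ∎

## A least favorable market

**Lemma A.2** *For every $\eta>0$ there are $\delta>0$ and priors on $B$ with the following property. Let $\hat{\mathbf U}$ be a possibly randomized function of the returns, the volatilities and a message with at most $e^{\delta T}$ values. The message may depend on all variables in the model. Then*

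$$\liminf E\|\hat{\mathbf U}-\mathbf U\|^2/T\ge\operatorname{tr}\mathcal E_*-\eta .$$

*Proof.* Let $\mathbf W=\sqrt s\,\mathbf U+\mathbf Z$ with $s\le1$ and fresh noise $\mathbf Z$.

*Step 1: exact constraints add little.* We show that, for small $\epsilon$ and with $K$ free of $\epsilon$,

$$I(A;\mathbf W\mid\sigma,A_\epsilon,b)\le K\sqrt\epsilon\,T+o(T). \tag{A6}$$

Let $u_-$ denote the last $r$ columns of $u$. Put

$$q_0(u)=\det(u_-^\top u_-)^{m/2}\prod_tp(u_t\mid\sigma_t),\qquad q_1(u)=q_0(u)\,\varphi(\mathbf W-\sqrt s\,u),$$

$$\mathcal Z_j(A)=\det(AA^\top)^{-k/2}\int_{\{Au=be_1^\top\}}q_j(u)\,du .$$

By (A1) and the coarea formula, the density of $(A,b)$ given $\sigma$ is a constant times $\mathcal Z_0(A)$ times the normal density of $A$. The conditional density of $\mathbf W$ is $\mathcal Z_1(A)/\mathcal Z_0(A)$. The variational bound for mutual information shows that the left side of (A6) is at most

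$$E\log\frac{\mathcal Z_1(A)/\mathcal Z_0(A)}{\frac12\mathcal Z_1(A_\epsilon)/\mathcal Z_0(A_\epsilon)+\frac12\varphi(\mathbf W)} .$$

The integrand is at most $\log2+\|\mathbf W\|^2/2$, so it suffices to bound it w.h.p.

The step from $A$ to $A_\epsilon$ preserves the normal law, so $E[\mathcal Z_0(A_\epsilon)/\mathcal Z_0(A)]\le1$. Next, w.h.p. $A_\epsilon=AQ^{-1}$, where $Q^{-1}=I+A^+(A_\epsilon-A)$ and $\|Q-I\|_{op}\le K\sqrt\epsilon$. A change of variables gives

$$\frac{\mathcal Z_1(A_\epsilon)}{\mathcal Z_1(A)}=|\det Q|^k\,E\Big[\frac{q_1(Q\mathbf U)}{q_1(\mathbf U)}\ \Big|\ \sigma,A,A_\epsilon,b,\mathbf W\Big].$$

By Assumption 1, $\log p(u\mid\sigma)+|u|^2/(2\tau^2)$ is convex in $u$ and $\operatorname{tr}J\le k/\tau^2$. The norms of $\mathbf U$, of $\mathbf W$ and of the matrix of scores are at most $K\sqrt T$ w.h.p. On that event, $q_1(Q\mathbf U)/q_1(\mathbf U)$ and $|\det Q|^k$ both exceed $e^{-K\sqrt\epsilon T}$. This proves (A6).

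*Step 2: the prior.* Fix $\epsilon'>0$. For $j\le N-k$, put $n_j=n-j+1$ and $d_j=T-j+1$. Let

$$s_j^2=\frac{nm}{Tn_j^2}\,1_{\{n_j\ge\epsilon'T\}} .$$

Take independent standard normal vectors $\xi_j\in\mathbb R^r$. Define $z_j$ as column $j$ of $\mathbf G$ plus $s_j\mathbf V\xi_j$ for $j\le N-k$. Put $z_j=\mathbf V\xi_j$ for $N-k<j\le n$, and $z_N=\mathbf y$.

Recursively, let $x_j=z_j+\sum_ic_{ij}x_i$. The sum runs over $i<j$, except that it runs over $i\le N-k$ when $N-k<j\le n$. The coefficients $c_{ij}$ are independent $\mathcal N(0,K_j)$. Let the assets have the paths $x_N$ and $x_N+x_j$, $j\le n$. This defines a random invertible $B$ with $Be_1=\mathbf 1$, independent of $(\mathbf U,\sigma,\mathbf G)$.

Let $z_j^\perp$ be the residual of $z_j$ after regression on the $x_i$ in its sum. The regression coefficients of $x_j$ are the $c_{ij}$ plus a shift that is independent of them. Choose $K_1,K_2,\dots$ successively so large that each shift changes the law by at most $T^{-2}$ in total variation. By coupling, outside an event of probability $o(1)$, the returns are a function of

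$$\mathcal D=(\sigma,z_1^\perp,\dots,z_N^\perp,\text{independent noise}).$$

The last residual is a function of $L$ and $\mathbf y+L$. We claim that

$$I(\mathbf U;\mathcal D\mid\sigma,L,\mathbf y+L)\le K\epsilon'\log(1/\epsilon')\,T+o(T). \tag{A7}$$

This is immediate for $r=0$, so let $r\ge1$.

Consider the following reference law, given $L$. The first $N-k$ residuals point along a uniformly random orthonormal basis of $L$ and have independent $\chi_{d_j}$ lengths. The next $r$ residuals are normal with variance $T$ in the rest of $L$. The left side of (A7) is at most the expected relative entropy, given $\mathbf U$, of the true law with respect to the reference law. We use the chain rule.

Let $\mathbf V_j$ be the residual of $\mathbf V$ on $z_1,\dots,z_{j-1}$, and put $\Gamma_j=\mathbf V_j^\top\mathbf V_j$. For $j\le N-k$, the true conditional law of $z_j^\perp$ is $\mathcal N(0,I+s_j^2\mathbf V_j\mathbf V_j^\top)$ in $d_j$ dimensions. Let $\omega_j$ be its squared cosine with the span of $\mathbf V_j$. Under the reference law, $\omega_j$ is $\mathrm{Beta}(r/2,(n_j-r)/2)$. So the reference density with respect to the standard normal law is $(n_j/d_j)^{r/2}(1-\omega_j)^{-m/2}e^{O(1/n_j)}$. Term $j$ of the chain rule is therefore

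$$\tfrac12s_j^2\operatorname{tr}\Gamma_j-\tfrac12\log\det(I+s_j^2\Gamma_j)+\tfrac r2\log\frac{d_j}{n_j}+\tfrac m2E_j\log(1-\omega_j)+O(1/n_j), \tag{A8}$$

where $E_j$ is the true conditional expectation.

While $n_j\ge\epsilon'T$, and for $\mathbf U\in\mathcal G$, the increments of $\Gamma_j$ have bounded variance and

$$E_j[\Gamma_{j+1}-\Gamma_j]=-(\Gamma_j+s_j^2\Gamma_j^2)/d_j+O(1/T).$$

The deterministic recursion is solved by $(Tn_j/n)I$. Doob's and Gronwall's inequalities give $\Gamma_j=(Tn_j/n)I+o_p(T)$ uniformly. Then $I+s_j^2\Gamma_j=(d_j/n_j)I+o_p(1)$ and $mE_j\log(1-\omega_j)=-rm/n_j+o_p(1)$. Hence (A8) tends to zero. It is dominated by $K(1+\|\mathbf V\|^2/T)$, so these terms contribute $o(T)$.

For $n_j<\epsilon'T$, (A8) is at most $\frac r2\log(T/n_j)+K$. These terms sum to $O(\epsilon'\log(1/\epsilon')T)$.

The last $r$ residuals contribute $\frac r2E[\operatorname{tr}\Gamma/T-r-\log\det(\Gamma/T)]$, where $\Gamma=\Gamma_{N-k+1}$. Now $\operatorname{tr}\Gamma^{-1}$ is at most $r+\sum_js_j^2|\xi_j|^2$ times the trace of the inverse Gram matrix of $(\mathbf V,\mathbf G)$. That trace has bounded mean, because every column has an independent normal component. So this contribution is $O(\log T)$, and (A7) follows.

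*Step 3: conclusion.* Add one bit to the message, and set the estimator to zero when the coupling fails. This raises its error by at most $o(T)$. The pair $(A,b)$ is equivalent to $(L,\mathbf y+L)$ and independent noise. Concavity of mutual information in $s$, the chain rule, (A6), (A7) and Lemma A.1 give

$$\frac s{2T}E\|\hat{\mathbf U}-\mathbf U\|^2\ge\frac{I(\mathbf U;\mathbf W\mid\mathcal D)}T-\delta-o(1)\ge\mathcal V_\epsilon(sI)-\mathcal V_\epsilon(0)-K\sqrt\epsilon-K\epsilon'\log\frac1{\epsilon'}-\delta-o(1).$$

Choose $s$ small according to (A5), and then choose $\epsilon$, $\epsilon'$ and $\delta$. ∎

## Construction of the funds

For several portfolios, let $\mathbf a$ and $\mathbf v$ be the matrices whose columns are their vectors $a$ and $v$.

**Lemma A.3** *Let $k$ portfolios with costs $(1,0,\dots,0)$ have paths $\mathbf U-\mathbf e$. Suppose that $\mathbf e$ is a function of $(\mathbf U,\sigma,L)$ and independent noise, and that $\|\mathbf e\|^2=O_p(T)$. Then*

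$$\mathbf a=I-D\mathbf U^\top\mathbf e/T+o_p(1),\qquad \mathbf v^\top\mathbf v=\mathbf e^\top(I-\Pi)\mathbf e/m+o_p(1).$$

*Proof.* We have $(I-\Pi)\mathbf G\mathbf v=-(I-\Pi)\mathbf e$. The matrix $(I-\Pi)\mathbf G$ is standard normal in $T-r$ dimensions and has $n-r$ columns. Given its column space, its law is invariant under rotations of that space. Hence, for fixed $x$,

$$|\mathbf vx|^2=|(I-\Pi)\mathbf ex|^2/\chi^2_{m+1}.$$

Polarization gives the second formula. Given $(\mathbf U,\sigma)$, the matrix $\Pi\mathbf G$ is independent of $\mathbf v$, so $\mathbf V^\top\mathbf G\mathbf v=O_p(\sqrt T)$. Multiplying $\mathbf U\mathbf a+\mathbf G\mathbf v=\mathbf U-\mathbf e$ by $\mathbf V^\top/T$ gives the last $r$ rows of the first formula. Its first row is the vector of costs. ∎

Suppose that $\mathbf U^\top\mathbf e/T$ and $\mathbf e^\top\mathbf e/T$ are both close to $\mathcal E_*$. By (5), with $S=S(c)$, the matrix $\mathbf a$ is then close to $S\mathcal E_*/\alpha$, and $\mathbf v^\top\mathbf v$ is close to $\mathcal E_*S\mathcal E_*/\alpha^2$. We call the funds *$\eta$-efficient* if, after recombination by $\alpha\mathcal E_*^{-1}$,

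$$\|\mathbf a-S\|+\|\mathbf v^\top\mathbf v-S\|\le\eta. \tag{A9}$$

We now define a sampler. Estimate the volatilities by

$$\lambda_t=X_t^\top\Big(\sum_{s\ne t}X_sX_s^\top\Big)^{-1}X_t,\qquad\hat\sigma_t^2=\frac{\lambda_t}m\min_{\mathbf 1^\top w=1}\sum_s\frac{(w^\top X_s)^2}{\lambda_s}.$$

The parameters of the sampler are $k$, a rational $\epsilon$, an integer $n_0$ and a function $h$. The function belongs to a fixed countable, uniformly dense subset of $C_c(\mathbb R^k\times(0,\infty))$.

Let $\tilde p(u\mid s)$ be the density proportional to $\varphi(u)e^{h(u,s)}$. Let $\hat\Lambda$ be the likelihood ratio $\Lambda$, built with $\hat\sigma$ in place of $\sigma$. Given $\delta>0$, make $\lfloor e^{\delta T/n_0}\rfloor$ independent draws from

$$\tilde\mu(du)\propto1_{\mathcal G}(u)\,\hat\Lambda(u)\prod_t\tilde p(u_t\mid\hat\sigma_t)\,du .$$

For each average of $n_0$ draws, compute the funds (9), again with $\hat\sigma$. This gives at most $e^{\delta T}$ families of funds.

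**Lemma A.4** *For all $\eta,\delta>0$, there are parameters for which one of these families is $\eta$-efficient w.h.p., uniformly in $B$.*

*Proof.* The construction uses only the returns and costs of portfolios. So the law of the exposures does not depend on $B$, and Lemma A.3 applies.

*Step 1: volatilities.* With $\xi_t=(U_t,G_t)$, we have $\lambda_t=\sigma_t^2\xi_t^\top R_t\xi_t$, where $R_t=(\sum_{s\ne t}\sigma_s^2\xi_s\xi_s^\top)^{-1}$.

Choose $\sigma_0>0$ with $\Pr(\sigma\ge\sigma_0)>c$. On the periods with $\sigma_s\ge\sigma_0$, the Gram matrix of the $U_s$ exceeds $(T/K)I$ w.h.p. This remains true after deleting any one period, since $\max_t|U_t|^2=o_p(T)$. The exponential bounds for extreme singular values of normal matrices then give $\max_t\|R_t\|_{op}\le K/T$ w.h.p.

Also, w.h.p. $\operatorname{tr}R_t\ge N^2/\sum_s\sigma_s^2|\xi_s|^2\ge1/K$, and these traces differ by $O(1/T)$ by interlacing. Concentration of normal quadratic forms gives $\xi_t^\top R_t\xi_t=(1+o_p(1))\operatorname{tr}R_1$, uniformly in $t$. Since $\mathrm{dist}(\mathbf y,L)^2/m\to1$, we obtain $\max_t|\hat\sigma_t/\sigma_t-1|\to0$ in probability.

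The estimated space $L$ is therefore the image of the true one under a rotation that is $o_p(1)$ from $I$ in operator norm. Couple the two versions of $A$ through this rotation. By (A2), replacing $\hat\sigma$ by $\sigma$ changes the density of $\tilde\mu$ by a factor $e^{o_p(T)}$, uniformly on $\mathcal G$.

*Step 2: the list contains posterior draws.* Fix $n_0$, put $\delta'=\delta/(4n_0)$, and take a generic $\gamma$ with $\operatorname{tr}\gamma<\delta'$. Choose $h$ with $E\log(p/\tilde p)<\delta'$. This is possible by truncating the integrable function $\log(p/\varphi)$ and approximating it by continuous functions.

Up to $o_p(T)$, $\log(d\mu/d\tilde\mu)(u)$ equals

$$\sum_t\log\frac{p(u_t\mid\sigma_t)}{\tilde p(u_t\mid\sigma_t)}+\Big(\langle\mathbf W,u\gamma^{1/2}\rangle-\tfrac12\|u\gamma^{1/2}\|^2\Big)+\log\frac{\tilde{\mathcal Z}}{\mathcal Z},$$

where $\tilde{\mathcal Z}=\int_{\mathcal G}\Lambda\prod_t\tilde p(u_t\mid\sigma_t)\,du$. Since $\tilde{\mathcal Z}$ integrates to at most one under the reference law, $\tilde{\mathcal Z}/\mathcal Z=O_p(1)$. A draw from $\mu$ has the same joint law with $(\sigma,\mathbf W)$ as $\mathbf U$. By the law of large numbers, $d\mu/d\tilde\mu\le e^{2\delta'T}$ on a set whose $\mu$-measure tends to one.

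Rejection sampling therefore extracts from the $\lfloor e^{4\delta'T}\rfloor$ draws $n_0$ members whose joint law is within $o(1)$ of that of independent draws from $\mu$.

*Step 3: their average gives efficient funds.* Let $\bar u$ be the average of these members, and put $\mathcal E'=2\nabla\mathcal V_\epsilon(\gamma)$. Since $\mathbf U$ is itself a posterior draw, Lemma A.1 gives

$$\mathbf U^\top(\mathbf U-\bar u)/T\to\mathcal E',\qquad(\mathbf U-\bar u)^\top(\mathbf U-\bar u)/T\to(1+1/n_0)\mathcal E' .$$

Like $\mathbf U$, each draw satisfies $\|A_\epsilon u-\sqrt\beta\,be_1^\top\|\le K\sqrt{\epsilon T}$ w.h.p., with $K$ free of $\epsilon$. So $\bar u$ is within $K\sqrt{\epsilon T}$ of the solution set of (8), and hence of the paths of its fitted funds.

Take $n_0$ large, then $\gamma$ small, then $\epsilon$ small. The matrix $\mathcal E'$ is then close to $\mathcal E_*$, and Lemma A.3 gives (A9). ∎

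## Proof of Theorem 3.1

*Part (a).* Write $S=S(c)$ and $e(\cdot)=\operatorname{tr}\mathcal E(\cdot)$. The derivative formula for $\mathcal E$ shows that $e$ is Lipschitz. It is strictly decreasing, because posterior covariances are positive definite.

By compactness, there is $\eta_0>0$ such that $aa^\top\not\preceq(\theta^2+\eta_0)(S+\eta_0I)$ on $\mathcal K$. Put

$$\eta_1=e(S)-\max\{e(S+\Delta):\Delta\succeq0,\ \|\Delta\|_{op}=\eta_0\}>0 .$$

Fix $\eta\in(0,\eta_0)$. By left-continuity, there is an integer $\nu\ge2$ such that $c'=c(1-1/\nu)$ satisfies $e(S(c'))\ge e(S)-\eta$. Take $T'=\nu\lceil T/(\nu-1)\rceil$ periods, split into $\nu$ equal blocks. Draw $B$ from the prior of Lemma A.2 for $T'$ periods. Let $p_T$ be the resulting probability that $(\hat a,\hat\theta)\in\mathcal K$.

For each block, apply the rule and the sampler to $T$ periods outside the block. The message for that block does three things.

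1. It points to an $\eta'$-efficient family, recombined as in (A9). If there is none, it says so and the block is estimated by zero.
2. It says whether $(\hat a,\hat\theta)\in\mathcal K$. If so, $\hat w$ is added to the family.
3. It reports the matrices $\mathbf a$ and $\mathbf v^\top\mathbf v$ of the family on a fine fixed grid.

By Lemma A.4, the lists can be made short enough for Lemma A.2 to apply.

For $t$ in the block, the returns of the family reveal $\mathbf a^\top U_t+\mathbf v^\top G_t$, and $(\mathbf a,\mathbf v)$ is independent of period $t$. Add independent normal noise of variance $\eta$. The result is a normal observation of $U_t$ with matrix

$$S'=\mathbf a(\mathbf v^\top\mathbf v+\eta I)^{-1}\mathbf a^\top .$$

Discarding portfolios can only lower $S'$. Keeping only the funds gives $S'\succeq S-2\eta I$ for small $\eta'$. If $\hat w$ belongs to the family, keeping only $\hat w$ gives $S'\not\preceq S+\eta_0I$. Hence $e(S')\le e(S)+K\eta$ always, and $e(S')\le e(S)-\eta_1+K\eta$ when $\hat w$ belongs to the family.

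The joint law of $(U_t,\sigma_t)$ and the noisy observation is uniformly continuous in total variation in the reported matrices. For a fine grid, a truncated posterior mean therefore has error at most $e(S')+\eta$. Lemma A.2 now gives

$$e(S)-2\eta\le e(S)-\eta_1\limsup p_T+(K+1)\eta .$$

The infimum over $B$ is at most $p_T$, and $\eta$ is arbitrary. This proves the first claim. The second follows because $\{\varrho\le\varrho^*(c)-\eta\}$ is compact and disjoint from $\mathcal A(c)$.

*Part (b).* We first describe how to select from a list. Suppose that the empirical distribution function of a return $Y$ on held-out periods is uniformly within $\varepsilon$ of the true one. Winsorize it at the levels $2\varepsilon$ and $1-2\varepsilon$.

The true quantile function satisfies $|q(t)|\le\|Y\|_4\min(t,1-t)^{-1/4}$, and the empirical one lies between $q(t-\varepsilon)$ and $q(t+\varepsilon)$. Integration shows that the winsorized and the true quantile functions are within $K\varepsilon^{1/4}\|Y\|_4$ in $L^2$. So $\mathcal R$ of the winsorized law estimates $\varrho(a,\theta)$ within $K\varepsilon^{1/4}(|a|+\theta)$. By the growth condition, if the best risk in a list is bounded and $\varepsilon$ is small, the portfolio with the least estimate has risk within $K\varepsilon^{1/4}$ of the best.

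The rule reserves $\lfloor\sqrt T\rfloor$ periods for a final comparison. For each $j$ with $9\le j\le\log T$, it holds out $\lfloor T/j\rfloor$ further periods, and it skips $j$ if at most $N+1$ periods remain.

Enumerate all tuples $(k,\epsilon,n_0,h,x)$, where $x\in\mathbb Q^k$ and $x_1=1$. For the first $\lfloor\log T\rfloor$ tuples with $k\le N$, run the sampler on the remaining periods with $\delta=j^{-3}$. Combine each family with the weights $x$. Select a winner from all these portfolios, with $\varepsilon=2/j$. Finally, select among the winners on the reserved periods, with $\varepsilon=1/\log T$.

For fixed $j$, and for the final comparison, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give the required accuracy w.h.p. Put $c_j=c/(1-1/j)$. By Lemma A.4 and (7), for every large fixed $j$, the list at level $j$ contains a portfolio with risk at most $\varrho^*(c_j)+o_p(1)$. Continuity of $S(\cdot)$ at $c$ and (7) give $\limsup_j\varrho^*(c_j)\le\varrho^*(c)$. The final risk is thus at most

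$$\varrho^*(c_j)+Kj^{-1/4}+o_p(1)$$

for every large $j$, and hence at most $\varrho^*(c)+o_p(1)$.

The law of the exposures does not depend on $B$. This gives uniformity, and part (a) gives the matching lower bound. ∎

## Proof of Proposition 3.2

We use the state evolution theorem (Javanmard & Montanari, 2013; Gerbelot & Berthier, 2023, allow singular covariances). Let $q_i(h,u)$ be Lipschitz maps applied row by row, and let $M_i$ be fixed matrices. Starting from $\mathbf h^0=0$ and $\mathbf s^{-1}=0$, put

$$\mathbf q^i=q_i(\mathbf h^i,\mathbf U),\qquad \mathbf s^i=\big(g\mathbf q^i-\mathbf s^{i-1}E[\partial_hq_i]^\top\big)M_i,\qquad \mathbf h^{i+1}=g^\top\mathbf s^i-\alpha\mathbf q^iM_i .$$

Then the empirical law of the rows of $(\mathbf U,\mathbf h^{i+1})$ converges, with second moments, to that of $U$ and an independent $\mathcal N(0,\alpha M_i^\top E[q_iq_i^\top]M_i)$ vector. The expectations refer to the limit law at step $i$.

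Take $M_i=\mathcal E_i^{-1}$ and

$$q_i(h,u)=(I-\mathcal E_iD)u-f_{S_i}(S_iu+h).$$

This map is Lipschitz by the Brascamp–Lieb inequality. Inductively, $E[\partial_hq_i]=-\mathcal E_i$ and $E[q_iq_i^\top]=\mathcal E_i-\mathcal E_iD\mathcal E_i$, so the rows of $\mathbf h^{i+1}$ have covariance $S_{i+1}$.

Both $\mathbf q^i$ and $\mathbf h^{i+1}$ are asymptotically orthogonal to $\mathbf V$. By (A1) and induction, the iterates of Algorithm 1 satisfy $\mathbf z^i=\mathbf US_i+\mathbf h^i+o_p(\sqrt T)$. Therefore $\mathbf U^\top(\mathbf U-\mathbf F^i)/T$ and $(\mathbf U-\mathbf F^i)^\top(\mathbf U-\mathbf F^i)/T$ both tend to $\mathcal E_i$. The matrices $S_i$ increase and are bounded by $S(c)$. By uniqueness, $\mathcal E_i\to\mathcal E_*$.

The paths $\mathbf F'$ of the fitted funds are the projection of $\mathbf F^i$ on the solution set of (8), which contains $\mathbf U$. Replace $\mathbf F^i$ by zero on the negligible event $\|\mathbf F^i\|^2>2kT$. The error of $\mathbf F'$ does not depend on $B$, so Pythagoras' theorem and Lemma A.2 give

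$$\limsup E\|\mathbf F^i-\mathbf F'\|^2/T\le\operatorname{tr}(\mathcal E_i-\mathcal E_*).$$

Moreover, $\|\mathbf F^i-\mathbf F'\|$ is comparable to $\|A\mathbf F^i-be_1^\top\|=\|(\mathbf s^i-\mathbf s^{i-1})\mathcal E_i\|$. State evolution also covers the joint second moments of the iterates, so this norm, divided by $\sqrt T$, has a deterministic limit. By the last display, that limit tends to zero as $i\to\infty$. Lemma A.3 then gives (A9) for large $i$, and (7) proves the claim.

For $k=1$, equation (5) reads $S\mathcal E(S)=\alpha$. The posterior variance satisfies $C<1/S$, so the left side has derivative $E[C-SC^2]>0$. The solution is therefore unique. ∎

## Proof of Corollary 4.1

(i) Take $k=1$, with $U$ standard normal and independent of $\sigma$. Then $J=1$, and (6) gives $S=(1-c)/c$. The efficient return has the law of $\sigma U/\sqrt{1-c}$.

(ii) The sample GMV path is $\mathbf y-\mathbf e$, where $\mathbf e$ is the projection of $\mathbf y$ on $L$ up to $o_p(\sqrt T)$. Centering is negligible because $\mathbf y$, $\mathbf V$ and the constant vector are asymptotically orthogonal. By Lemma A.3, the exposures tend to $(e_1,\sqrt{c/(1-c)})$, and the variance tends to $1/(1-c)$.

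By (7), the minimax variance is $1/(1-[(I+S)^{-1}]_{11})$. By (5),

$$S=\tfrac{1-c}c\,(e_1e_1^\top+\Delta),\qquad \Delta=\mathcal E(S)^{-1}-I-S\succeq0 .$$

Hence $[(I+S)^{-1}]_{11}\le c$, with equality only if $\Delta e_1=0$. In that case $\mathcal E(S)_{11}=c$. But by (6), $\mathcal E(S)_{11}$ is at most the error of estimating $U_1$ alone at the signal-to-noise ratio $(1-c)/c$. That error is below $c$ unless $U_1$ is normal (Guo et al., 2011).

For $k=1$, the efficient $\theta$ is therefore below $\sqrt{c/(1-c)}$, and (3) is strictly increasing in $\theta$. ∎
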